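\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newcommand{\T}{\mathbb{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\done}{\hfill$\rule{2mm}{2mm}$}

\begin{document}

\title{Exact Error and Influence Exponents for Collaborative Spectrum Sensing with Limited Overhearing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Punishments deter sensing data falsification only if the attackers mind being punished. This paper asks how far the fusion rule alone can remove the gain from falsification. We consider one time slot with $N$ identical, conditionally independent binary sensors whose error probabilities are known. The attackers control or overhear at most a fraction $\alpha<1$ of the reports. Their \emph{influence} is the largest change that they can make to the false alarm or missed detection probability. We determine exactly which exponents of the two worst-case error probabilities and the two influences can be achieved together as $N$ grows, over all randomized fusion rules. The answer is a single inequality, whose terms come from an equilibrium problem on the unit circle. At one end it gives the known minimax exponents of Byzantine detection. At the other it gives explicit exponents for rules with zero influence, under which no falsification is profitable. Reducing the influence costs accuracy up to a finite critical exponent, and nothing more beyond it. We also find the least growth rate of the punishment that a zero-influence rule needs to stop selfish attackers from disobeying it. With $8\%$ sensor errors, $\alpha=1/5$, any fixed positive collision penalty and large $N$, no punishment is needed. None of the rules identifies attackers.
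\end{abstract}

\section{Introduction}

In a cognitive radio network (CRN), secondary users (SUs) may use a licensed channel while its primary user (PU) is silent. A single SU detects the PU poorly, so the SUs send their local decisions to a fusion center, which announces whether the channel is idle or busy. Malicious SUs can falsify these reports. Most defenses accept that falsification will occur and minimize the resulting error.

Duan \emph{et al.} \cite{Duan} set a stronger goal: to make honest behavior optimal, without identifying anyone. Their attackers cooperate, overhear the honest reports, and may disobey the announcement. Their mechanisms punish all SUs after a suspicious collision. Two difficulties remain. The direct punishment grows exponentially with the number of SUs. Moreover, a collective punishment need not deter a denial-of-service attacker, whose aim is to harm the other SUs. That case is left open in \cite{Duan}.

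When the attackers' motives are unknown, the fusion center can still try to make their reports irrelevant. We therefore judge a fusion rule both by its error probabilities and by the attackers' \emph{influence} on them. Can the influence be much smaller than the error, or even zero, and at what price? If all reports are overheard, only a constant rule has zero influence. We thus treat the fraction $\alpha$ of controlled or overheard reports as a parameter. For identical binary sensors with known statistics, we answer the question exactly on the exponential scale, for every $\alpha\in(0,1)$.

Our results are arranged as follows.
\begin{itemize}
\item \emph{Overhearing is as strong as control:} Section~\ref{sec:behavior} shows that one attacker who overhears $M-1$ reports has the same influence exponent as $M$ cooperating attackers. It also shows that zero influence is necessary and sufficient for preventing falsification under all motives.
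\item \emph{The exact tradeoff:} Section~\ref{sec:main} gives a necessary and sufficient condition for achieving prescribed error and influence exponents (Theorem~\ref{thm:main}). The converse covers all randomized rules. The optimal rules only count reports, and a linear program finds them.
\item \emph{The price of prevention:} Theorem~\ref{thm:formula} shows that the tradeoff has the three regimes of Table~\ref{tab:key}. We obtain explicit formulas in the two outer regimes and a variational formula between them.
\item \emph{The least direct punishment:} Section~\ref{sec:punish} finds the exact growth rate of the punishment that zero-influence rules need against selfish disobedience, and a range in which they need none.
\end{itemize}

\begin{table}[t]
\centering
\caption{Results for error exponent $E$ and influence exponent $G$ ($G_c$ is a finite critical value)}
\label{tab:key}
\begin{tabular}{|l||l|l|}
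\hline
Requirement & Attackers' influence & Cost in accuracy\\\hline\hline
$G=E$ & May be as large as the error & Known minimax cost\\\hline
$E<G<G_c$ & Exponentially below the error bound & Grows with $G$ (variational formula)\\\hline
$G\ge G_c$ & Can be made exactly zero & Independent of $G$ (explicit formula)\\\hline
\end{tabular}
\end{table}

\subsection{Related Work}

Marano \emph{et al.} \cite{Marano} and Kailkhura \emph{et al.} \cite{Kailkhura} derived error exponents and blinding fractions for detection with Byzantine sensors. Chen and Wang \cite{Chen} treated a fixed number of Byzantine sensors with unknown identities. Ren \emph{et al.} \cite{Ren} traded the exponent under attack against the exponent without attack. Our endpoint $G=E$ belongs to this line of work and is not new. Wang \emph{et al.} \cite{Wang} continued the incentive approach of \cite{Duan}, using moderate punishments against rational and irrational attackers.

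In economics, Gerardi \emph{et al.} \cite{Gerardi} used randomized decisions to obtain truthful advice without payments. Kattwinkel and Winter \cite{Kattwinkel} showed that the optimal voting rule for a biased jury can be non-monotone. Both concern deviations by one agent. Zero influence under a single product distribution is the correlation immunity, or resilience, of \cite{Siegenthaler,Chor}. Dachman-Soled \emph{et al.} \cite{DachmanSoled} related it by duality to $\ell_1$ approximation by polynomials, and our achievability proof follows that idea. We also use weighted potential theory \cite{SaffTotik} and two theorems on polynomials with positive coefficients \cite{Bergweiler,DeAngelis}.

The present work goes beyond these in three ways. First, it constrains the gain from an attack separately from the error under attack. Second, it allows coalitions of linear size with unknown motives. Third, its achievability and converse exponents match at every level of influence.

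\section{Preliminary}

\subsection{Network Model and Assumptions}

There are $N$ SUs and one fusion center. In a given slot the channel is idle ($\theta=0$) with probability $P_I\in(0,1)$, and busy ($\theta=1$) otherwise. SU $i$ makes a local decision $D_i\in\{0,1\}$. We assume the following.

\begin{itemize}
\item[\textbf{A1}.] Given $\theta$, the decisions are independent, and each differs from $\theta$ with probability $p_\theta$. The false alarm probability $p_0=P_f$ and the missed detection probability $p_1=P_m$ are known and lie in $(0,1/2)$.
\item[\textbf{A2}.] The attackers know the decisions of a set $S$ of at most $M=\lfloor\alpha N\rfloor$ \emph{exposed} SUs, where $0<\alpha<1$. This set contains the attackers and the honest SUs whom they overhear. It is fixed before the slot and is unknown to the fusion center. They learn nothing else about the remaining decisions, except through the announcement.
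\end{itemize}

Assumption \textbf{A1} is the sensing model of \cite{Duan}. Assumption \textbf{A2} replaces its full overhearing. We write $\eta=1-\alpha$ and $h=N-M$, so that $0\le h-\eta N<1$.

\subsection{Sensing and Access Model}

A slot has two phases.
\begin{itemize}
\item Phase~I (\emph{Sensing}): Honest SUs report their decisions. The attackers jointly choose their own reports. The fusion center announces ``idle'' or ``busy.''
\item Phase~II (\emph{Access}): Honest SUs transmit if and only if ``idle'' was announced. Attackers may transmit in either case. On an idle channel the transmitting SUs share a total rate of $1$ equally. A transmission on a busy channel costs every SU a collision penalty $C_p>0$.
\end{itemize}
We study Phase~I first and return to Phase~II in Section~\ref{sec:punish}.

\section{Decision Fusion Rules}

A \emph{fusion rule} is a map $g:\{0,1\}^N\to[0,1]$, giving the probability of announcing ``busy.'' Let $f_\theta(S,\mathbf y)$ be the probability of a wrong announcement in state $\theta$ when $S$ reports $\mathbf y$ and all other SUs are honest. The \emph{error} and the \emph{influence} in state $\theta$ are
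\begin{equation}
\epsilon_\theta=\max_{S,\mathbf y}f_\theta(S,\mathbf y),\qquad
\gamma_\theta=\max_{S,\mathbf y,\mathbf y'}\big(f_\theta(S,\mathbf y')-f_\theta(S,\mathbf y)\big),
\end{equation}
where $|S|=M$. Smaller sets give averages of these quantities, so both are nondecreasing in $M$. Clearly $\gamma_\theta\le\epsilon_\theta$.

Both quantities are convex in $g$ and invariant under permutations of the SUs. Averaging over permutations therefore increases neither. It suffices to consider \emph{counting rules}, which announce ``busy'' with a probability $g_k$ that depends on the number $k$ of busy reports.

For a counting rule, let $e^\theta_k$ be the probability of a wrong announcement in state $\theta$ when $k$ reports are wrong. Then $e^0_k=g_k$ and
\begin{equation}\label{eq:link}
e^0_k+e^1_{N-k}=1 .
\end{equation}
For a polynomial $Q=\sum_kQ_kz^k$, write $\langle e,Q\rangle=\sum_ke_kQ_k$ and $\|Q\|_1=\sum_k|Q_k|$. If $j$ exposed reports are wrong, the error probability is
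\begin{equation}\label{eq:f}
f_\theta(j)=\big\langle e^\theta,\;z^j(1-p_\theta+p_\theta z)^h\big\rangle,\qquad 0\le j\le M .
\end{equation}

\section{Attackers' Gains Without Punishment}\label{sec:behavior}

\begin{proposition}\label{prop:gain}
Let the attackers' payoff be any function of the channel state and the announcement, with values in an interval of length $K$, and let $M\ge1$.
\begin{enumerate}
\item Whatever they overhear, falsification raises their expected payoff by at most $K\max(\gamma_0,\gamma_1)$.
\item For each $\theta$, some single attacker who overhears $M-1$ reports can, for some values of the exposed decisions, raise the error probability in state $\theta$ by at least $\gamma_\theta/M$.
\item Truthful reporting is optimal for all attackers satisfying \textbf{A2} and all such payoffs if and only if $\gamma_0=\gamma_1=0$.
\end{enumerate}
\end{proposition}

\emph{Proof.} Given $\theta$, the hidden decisions are independent of the exposed ones. Falsification thus only replaces $f_\theta(S,\mathbf y)$ by some $f_\theta(S,\mathbf y')$, which proves 1). For 2), take $S,\mathbf y,\mathbf y'$ attaining $\gamma_\theta$, and pass from $\mathbf y$ to $\mathbf y'$ one coordinate at a time. One of these at most $M$ steps raises $f_\theta$ by at least $\gamma_\theta/M$. Sufficiency in 3) follows from 1). If $\gamma_\theta>0$, give the attacker in 2) payoff $1$ for a wrong announcement in state $\theta$, and $0$ otherwise. Both states have positive posterior probability, so it gains strictly. \done

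If falsification has a cost $c$, then influences below $c/K$ prevent it. The stake $K$ can be very large: the collision penalty in \cite{Duan} is exponential in $N$. This is why we prescribe the influence exponent separately from the error exponent.

With $M=N$ we would have $\gamma_\theta=\max g-\min g$, so a limit on overhearing is necessary. Every $n$-out-of-$N$ rule has positive influence, but non-monotone rules can avoid it. For example, let $N=3$, $M=1$ and $P_f=P_m=p$. Follow the majority when the vote is split, and overrule a unanimous vote with probability $2p(1-p)/(p^2+(1-p)^2)$. Then (\ref{eq:f}) gives $f_\theta(0)=f_\theta(1)$ in both states.

\section{Attack-Prevention Mechanism: An Optimal Fusion Rule}\label{sec:main}

We ask when a rule can satisfy
\begin{equation}\label{eq:target}
\epsilon_\theta\le e^{-NE_\theta},\qquad \gamma_\theta\le e^{-NG_\theta},\qquad\theta=0,1 .
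\end{equation}
Here $0<E_\theta<\infty$ and $E_\theta\le G_\theta\le\infty$, and $G_\theta=\infty$ means $\gamma_\theta=0$. The four exponents are \emph{achievable} if, after all are lowered by an arbitrarily small $s>0$, (\ref{eq:target}) can be met for all large $N$.

Fix $p\in(0,1/2)$ and such a pair $(E,G)$. Let $\T$ be the unit circle, and put
\begin{equation}
A(z)=1-p+pz,\qquad q(z)=\min\{G,\;E-\eta\ln|A(z)|\}\quad(z\in\T).
\end{equation}
The function $q$ is continuous. By \cite[Ch.~I]{SaffTotik}, a unique positive measure $\mu$ of mass $\alpha$ on $\T$ minimizes the convex energy
\[
\iint\ln\frac1{|z-\zeta|}\,d\mu(z)\,d\mu(\zeta)+2\int q\,d\mu .
\]
It is characterized by the existence of a constant $c_0$ for which $V(z)=c_0+\int\ln|z-\zeta|\,d\mu(\zeta)$ is continuous on $\mathbb C$ and
\begin{equation}\label{eq:frostman}
V\le q\ \text{ on }\T,\qquad V=q\ \text{ on the support of }\mu .
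\end{equation}
Define $\Lambda=V+\eta\ln|A|$, and define the \emph{reach}
\begin{equation}\label{eq:reach}
r(p,E,G)=\inf_{\rho>1}\frac{\Lambda(\rho)}{\ln\rho}.
\end{equation}
The reach depends on $\alpha$ but not on $N$.

\begin{theorem}\label{thm:main}
Assume \textbf{A1} and \textbf{A2}, and let $r_\theta=r(p_\theta,E_\theta,G_\theta)$.
\begin{itemize}
\item[(a)] If $r_0+r_1<1$, then for all large $N$ some counting rule satisfies (\ref{eq:target}).
\item[(b)] If $r_0+r_1>1$, then for all large $N$ no fusion rule satisfies (\ref{eq:target}).
\item[(c)] The exponents are achievable if and only if $r_0+r_1\le1$.
\end{itemize}
\end{theorem}

Appendices~\ref{app:basic}--\ref{app:conv} contain the proof. The rule in (a) is any solution $g\in[0,1]^{N+1}$ of the linear inequalities
\begin{equation}\label{eq:LP}
\big|f_\theta(j)-\tfrac12e^{-NE_\theta}\big|\le\tfrac12e^{-NG_\theta},\qquad 0\le j\le M,\quad\theta=0,1 .
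\end{equation}

The reach is the fraction of wrong reports that the rule must survive. A bound on the error forces it to survive every mixture of attacks. A bound on the influence also forces it to survive certain \emph{signed} combinations of attacks, which can put weight on larger counts. The next result measures this effect.

\begin{theorem}\label{thm:formula}
Fix $p\in(0,1/2)$ and $E>0$.
\begin{itemize}
\item[(a)] With $\KL$ denoting binary relative entropy,
\[
r(p,E,E)=\alpha+\eta\max\{x\in[p,1]:\eta\,\KL(x\|p)\le E\}.
\]
\item[(b)] There is a critical value $G_c$, with $E<G_c\le E-\eta\ln(1-2p)$, such that $r(p,E,G)$ is constant for $G_c\le G\le\infty$. On $[E,G_c]$ it is strictly increasing in $G$ as long as it is below $1$.
\item[(c)] Let $A^*(\rho)=p+(1-p)\rho$ and $L(\rho)=\ln\rho+\eta\ln\big(A(\rho)/A^*(\rho)\big)$. For $G\ge G_c$ and $\rho\ge1$,
\begin{equation}\label{eq:explicit}
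\Lambda(\rho)=E+
\begin{cases}
L(\rho), & \alpha\ge2p,\\[1mm]
\displaystyle\frac{L(\rho)}2+\frac12\int_1^{A(\rho)A^*(\rho)/\rho}\sqrt{\frac{y-\eta^2}{y-1}}\;\frac{dy}y, & \alpha<2p .
\end{cases}
\end{equation}
\end{itemize}
\end{theorem}

Appendix~\ref{app:formula} contains the proof. Table~\ref{tab:num} evaluates the two ends for the sensors used in the examples of \cite{Duan}.

\begin{table}[t]
\centering
\caption{Largest common error exponent $E_0=E_1$ for $P_f=P_m=0.08$}
\label{tab:num}
\begin{tabular}{|l||c|c|c|}
\hline
Exposed fraction $\alpha$ & $0.2$ & $0.3$ & $0.4$\\\hline\hline
Influence unconstrained & $0.270$ & $0.128$ & $0.024$\\\hline
Zero influence & $0.214$ & $0.083$ & $0.001$\\\hline
\end{tabular}
\end{table}

Call a sequence of rules \emph{reliable} if both errors decay exponentially in $N$. The least influence of reliable rules changes abruptly with $\alpha$.

\begin{observation}
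Let $P_f,P_m\le0.1$. Put $\Delta=1-P_f-P_m$, $\alpha_0=1-1/(2\Delta)$ and $\alpha_1=\Delta/(1+\Delta)$. For $\alpha<\alpha_0$ there are reliable rules with zero influence. For $\alpha_0<\alpha<\alpha_1$ reliable rules exist, but all of them have
\begin{equation}\label{eq:floor}
\max(\gamma_0,\gamma_1)\ge\big(1-2\max(P_f,P_m)\big)^{\eta N}e^{-o(N)} .
\end{equation}
For $\alpha>\alpha_1$ there are none.
\end{observation}

To verify this, let $E\downarrow0$. Then $r(p,E,E)$ decreases to $\alpha+\eta p$, and Theorem~\ref{thm:main} gives the classical blinding fraction $\alpha_1$. Since $\alpha_0>0.2$, monotonicity in $M$ lets us assume $\alpha\ge0.2$ for the other claims. The first line of (\ref{eq:explicit}) then applies. For $\rho\ge1$, the function $L$ is convex in $\ln\rho$ with initial slope $1-\eta(1-2p)$. So for $G\ge E-\eta\ln(1-2p)$, the reach decreases to this slope as $E\downarrow0$. The two slopes sum to $2-2\eta\Delta$, which crosses $1$ at $\alpha_0$. Parts (a) and (b) of Theorem~\ref{thm:main} now give the claims.

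For $8\%$ errors, $\alpha_0\approx0.405$ and $\alpha_1\approx0.457$. Between these values, (\ref{eq:floor}) exceeds $e^{-0.104N}$ for large $N$.

\section{Attack-Prevention Mechanism: The Least Direct Punishment}\label{sec:punish}

No fusion rule can stop an attacker who wants to cause collisions by transmitting. For Phase~II we therefore consider the \emph{selfish} attackers of \cite{Duan}, who maximize their total rate minus their total penalties. As in that paper, every SU pays an additional direct punishment $C_b\ge0$ when a collision follows a ``busy'' announcement. A mechanism \emph{prevents selfish attacks} if truthful reporting and obedience are optimal for all selfish attackers satisfying \textbf{A2}. Let $\ell=(1-P_f)/P_m$.

\begin{theorem}\label{thm:punish}
Assume \textbf{A1} and \textbf{A2}, and fix $C_p>0$ and $E_1>0$. Suppose that the set of $E>0$ with
\[
r(P_f,E,\infty)+r(P_m,E_1,\infty)<1
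\]
is nonempty, and let $E^*$ be its supremum. Let $C_b^{\min}$ be the infimum of the punishments with which some rule having $\gamma_0=\gamma_1=0$ and $\epsilon_1\le e^{-NE_1}$ prevents selfish attacks. Then
\begin{equation}
\lim_{N\to\infty}\frac1N\ln\big(C_p+C_b^{\min}\big)=\max\{0,\;\alpha\ln\ell-E^*\}.
\end{equation}
If $E^*>\alpha\ln\ell$, then $C_b^{\min}=0$ for all large $N$.
\end{theorem}

Appendix~\ref{app:punish} contains the proof. For comparison, the punishment in \cite{Duan}, which must withstand full overhearing, is of order $\ell^N$.

\begin{observation}
Let $P_f=P_m=0.08$ and $\alpha=0.2$, and fix $C_p>0$. For large $N$, reliable rules exist that prevent falsification under all the motives of Proposition~\ref{prop:gain}, and that prevent selfish attacks with $C_b=0$.
\end{observation}

Indeed, $\rho=12$ in (\ref{eq:reach}) and (\ref{eq:explicit}) gives $r(0.08,0.5,\infty)<0.63$, and $\rho=3$ gives $r(0.08,0.02,\infty)<0.37$. With $E_1=0.02$ we thus have $E^*\ge0.5$, while $\alpha\ln\ell<0.49$.

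\section{Conclusions and Future Work}

We determined the exact tradeoff between the error exponents of collaborative sensing and the influence of attackers who control or overhear a fraction of the reports. We also found the least growth rate of the punishment needed by zero-influence rules. Several questions remain.
\begin{itemize}
\item First, the rules use the exact values of $P_f$ and $P_m$. The least influence attainable with estimated values is open.
\item Second, our converse uses theorems in one complex variable. The full tradeoff for soft reports or unequal sensors appears to need multivariate versions.
\item Finally, Theorem~\ref{thm:punish} is optimal only among zero-influence rules. If all attackers are known to be selfish, other rules may do better.
\end{itemize}

\appendix

\subsection{Properties of $\Lambda$}\label{app:basic}

Fix $p,E,G$ and write $r=r(p,E,G)$. Let $b=1-2p$, so that $b\le|A|\le1$ on $\T$. The zero of $A$ is $z_0=-(1-p)/p<-1$. We use the following comparison principle.

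\begin{itemize}
\item[(C)] If $v$ is subharmonic on $\mathbb C$, $v\le q$ on $\T$, and $v(z)\le\alpha\ln|z|+O(1)$ as $z\to\infty$, then $v\le V$.
\end{itemize}
This is the maximum principle for $v-V$. That function is subharmonic off the support of $\mu$, is bounded above near infinity, and is nonpositive on the support by (\ref{eq:frostman}).

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item $\Lambda(z)\le\Lambda(|z|)$ for all $z$.
\item $\Lambda(1)=E$ and $p<r\le1$. If $p\le x<r$, then $\Lambda(\rho)-x\ln\rho\ge(1-x/r)E$ for all $\rho>0$.
\item For $0<s<E$, the number $r'=r(p,E-s,G-s)$ satisfies $r'\ge(1-s/E)r$. If $r<1$, then the infimum in (\ref{eq:reach}) is attained and $r'<r$.
\end{enumerate}
\end{lemma}

\emph{Proof.} 1) We use a standard reflection (polarization) argument. Let $z\notin[0,\infty)$. Let $\sigma$ be the reflection in the line through $0$ that exchanges $z$ and $|z|$. Let $H$ be the open half-plane, bounded by this line, that contains $|z|$. The point $z_0$ lies in the opposite open half-plane. Hence $|A\circ\sigma|\le|A|$ on $H$, and $\ln|A|$ is harmonic there. Put
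\[
v=\max(\Lambda,\Lambda\circ\sigma)-\eta\ln|A|\ \text{ on }H,\qquad v=V\ \text{ elsewhere}.
\]
This function is continuous, and it is subharmonic off the line. On the line it inherits the sub-mean inequality from $V$, because $v\ge V$ with equality there. On $\T$ we have $\Lambda\le\min\{G+\eta\ln|A|,E\}$, and $\Lambda\circ\sigma$ obeys the same bound on $\T\cap H$. So $v\le q$ on $\T$. Also $v=\alpha\ln|\cdot|+O(1)$ at infinity. By (C), $v(|z|)\le V(|z|)$, which is the claim.

2) Since $q\ge E$, (C) gives $V\ge E+\alpha\ln^+|z|$. With $A(\rho)\ge\rho^p$, this yields
\begin{equation}\label{eq:lower}
\Lambda(\rho)\ge E+\alpha\ln^+\rho+\eta p\ln\rho .
\end{equation}
As $q(1)=E$, we get $\Lambda(1)=E$. We also get $r\ge\alpha+\eta p>p$. Since $\Lambda(\rho)=\ln\rho+O(1)$ at infinity, $r\le1$. The last claim follows from (\ref{eq:lower}) when $\rho\le1$. When $\rho>1$, use $x\ln\rho\le(x/r)\Lambda(\rho)$ and $\Lambda(\rho)\ge E$.

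3) Lowering $E$ and $G$ by $s$ replaces $\Lambda$ by $\Lambda-s$, which is at least $(1-s/E)\Lambda$ on $[1,\infty)$. The ratio in (\ref{eq:reach}) tends to $\infty$ as $\rho\downarrow1$ and to $1$ as $\rho\to\infty$. If $r<1$, it therefore has a minimizer, and evaluating there gives $r'<r$. \done

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:ach}

For a real polynomial $B$ of degree at most $M$, put $Q=BA^h$ and
\[
\|B\|_*=e^{-NE}\|Q\|_1+e^{-NG}\|B\|_1 .
\]

\begin{lemma}\label{lem:tail}
Let $x>r$. For all large $N$, every such $B$ satisfies $\sum_{k\ge xN}|Q_k|\le\frac13\|B\|_*$.
\end{lemma}

\emph{Proof.} Normalize $\|B\|_*=1$. On $\T$ we have $|B|\le e^{NG}$ and
\[
|B|\le e^{NE}|A|^{-h}\le b^{-1}e^{NE}|A|^{-\eta N}.
\]
So (C) applies to $N^{-1}\ln(b|B|)$. Choose $\rho>1$ with $\Lambda(\rho)<x\ln\rho$. By Lemma~\ref{lem:basic}, on $|z|=\rho$,
\[
|Q(z)|\le b^{-1}e^{N\Lambda(z)}|A(z)|^{h-\eta N}\le b^{-1}A(\rho)e^{N\Lambda(\rho)} .
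\]
Cauchy's estimates bound the sum by $\frac{A(\rho)}{b(1-1/\rho)}e^{N(\Lambda(\rho)-x\ln\rho)}$, which tends to $0$. \done

Choose $x_\theta>r_\theta$ with $x_0+x_1=1$, and let $k^*=\lceil x_0N\rceil$. Put $\mathcal T_0=\{0,\dots,k^*-1\}$ and $\mathcal T_1=\{0,\dots,N-k^*\}$. By (\ref{eq:link}), the values $e^\theta_k\in[0,1]$ with $k\in\mathcal T_\theta$ can be chosen freely, and they determine the rule. Every index outside $\mathcal T_\theta$ is at least $x_\theta N$.

Since $G_\theta\ge E_\theta$, (\ref{eq:LP}) implies (\ref{eq:target}). The vectors $(f_\theta(j))$ of all counting rules form a compact convex set, and (\ref{eq:LP}) defines a box. By the separation theorem, these sets meet if, for all real polynomials $B_0,B_1$ of degree at most $M$, some rule satisfies
\begin{equation}\label{eq:sep}
\sum_jB_{\theta,j}\Big(f_\theta(j)-\tfrac12e^{-NE_\theta}\Big)\ge-\tfrac12e^{-NG_\theta}\|B_\theta\|_1,\qquad\theta=0,1 .
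\end{equation}
Let $Q_\theta=B_\theta(1-p_\theta+p_\theta z)^h$. For $k\in\mathcal T_\theta$, set $e^\theta_k=e^{-NE_\theta}$ if $Q_{\theta,k}>0$, and $e^\theta_k=0$ otherwise. Drop the index $\theta$. By (\ref{eq:f}) and $Q(1)=B(1)$, the left side of (\ref{eq:sep}) equals
\begin{align*}
\sum_k\big(e_k-\tfrac12e^{-NE}\big)Q_k
&\ge\tfrac12e^{-NE}\|Q\|_1-\tfrac32\sum_{k\notin\mathcal T}|Q_k|\\
&\ge\tfrac12e^{-NE}\|Q\|_1-\tfrac12\|B\|_*=-\tfrac12e^{-NG}\|B\|_1 ,
\end{align*}
where the second line uses Lemma~\ref{lem:tail}. \done

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{app:conv}

We use two published results.
\begin{itemize}
\item \emph{Bergweiler and Eremenko \cite[Theorem~1]{Bergweiler}:} Let $\nu$ be a compactly supported probability measure, symmetric under conjugation, whose potential $u(z)=\int\ln|z-\zeta|\,d\nu(\zeta)$ satisfies $u(z)\le u(|z|)$ for all $z$. Then $\nu$ is a weak limit of normalized zero-counting measures of polynomials with positive coefficients.
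\item \emph{De Angelis \cite{DeAngelis} (see also \cite{Bergweiler}):} Let $F=a_0+\dots+a_dz^d$ be a real polynomial with $a_0,a_1,a_{d-1},a_d>0$. If $|F(z)|<F(|z|)$ for all $z\notin[0,\infty)$, then some power of $F$ has all its coefficients positive.
\end{itemize}

\begin{lemma}\label{lem:test}
Let $p\le x<r$. For all large $N$ there is a real polynomial $B$ of degree at most $M$ such that $Q=BA^h$ has nonnegative coefficients and $Q_k>2\|B\|_*$ whenever $|k-xN|\le1$.
\end{lemma}

\emph{Proof.} Let $\beta=(1-x/r)E$. We have $\ln A(\rho)-x\ln\rho\ge-\KL(x\|p)$. By Lemma~\ref{lem:basic}, we can thus fix $\lambda>0$ so small that $\Lambda_\lambda=(\Lambda+\lambda\ln A)/(1+\lambda)$ satisfies
\begin{equation}\label{eq:lambda}
\min_{\rho>0}\{\Lambda_\lambda(\rho)-x\ln\rho\}>\beta/2 .
\end{equation}
The function in braces tends to infinity as $\rho\to0$ and as $\rho\to\infty$, since $0<x<1$.

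\emph{Step 1: Approximation by positive polynomials.} The measure $\nu=\mu+\eta\delta_{z_0}$ has mass $1$. It is symmetric because $\mu$ is unique. Its potential is $\Lambda$ up to a constant. By Lemma~\ref{lem:basic} and \cite{Bergweiler}, there are polynomials $F_n$ with positive coefficients whose normalized zero-counting measures tend to $\nu$. Taking powers, we may assume that their degrees $d_n$ tend to infinity.

Choose radii $\tau_n\to0$ so slowly that the number $h_n$ of zeros within distance $\tau_n$ of $z_0$ satisfies $h_n/d_n\to\eta$. Write $F_n=B_nW_n$, where $W_n=\prod p(z-\zeta)$ runs over these zeros. For large $n$ both factors are real polynomials, positive on $[0,\infty)$. Moreover, $d_n^{-1}\ln|W_n|\to\eta\ln|A|$ locally uniformly away from $z_0$.

The zero-counting measure of $B_n$, divided by $d_n$, tends to $\mu$. The kernel $\ln(|z-\zeta|/\max(1,|\zeta|))$ depends continuously on $\zeta\in\mathbb C\cup\{\infty\}$ as an element of $L^1_{\rm loc}$. After multiplying $F_n$ by a positive constant, we therefore have
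\[
v_n:=d_n^{-1}\ln|B_n|\to V\quad\text{in }L^1_{\rm loc}.
\]
Since $V$ is continuous, Hartogs' lemma \cite[Theorem~4.1.9]{Hormander} gives
\begin{equation}\label{eq:hartogs}
v_n\le V+o(1)\quad\text{uniformly on compact sets}.
\end{equation}
Also $F_n(\rho)\ge|F_n(z)|$ for $|z|\le\rho$. Averaging logarithms over small discs in $\{|z|\le\rho\}$ near $\rho$ gives $\liminf d_n^{-1}\ln F_n(\rho)\ge\Lambda(\rho)$. Together with (\ref{eq:hartogs}), this shows that
\begin{equation}\label{eq:axis}
v_n(\rho)\to V(\rho)\quad\text{for every }\rho>0 .
\end{equation}

\emph{Step 2: Moving the zeros to $z_0$.} Let $l_n=\lceil\lambda d_n\rceil$ and $\tilde F_n=B_nA^{h_n+l_n}$. We check the hypotheses of \cite{DeAngelis} for large $n$. Fix a closed disc $\Omega\subset\{|z|>1\}$, centered at $z_0$, on which $|A|\le1$ and $\Lambda\le E-1$. Write $\rho=|z|$.

On $\Omega$, (\ref{eq:hartogs}) and $h_n+l_n\ge\eta d_n$ give $d_n^{-1}\ln|\tilde F_n(z)|\le E-1+o(1)$. For $\rho\ge1$,
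\[
\tilde F_n(\rho)\ge F_n(1)(1+\tau_n)^{-h_n}=e^{d_n(E+o(1))}.
\]
So $|\tilde F_n(z)|<\tilde F_n(\rho)$ on $\Omega$.

Outside $\Omega$, put $t(z)=(\rho-\Re z)/(1+\rho)^2$. This is bounded, and it is positive off $[0,\infty)$. Direct expansion gives
\[
R_\zeta(z):=\frac{|z-\zeta|^2|z-\bar\zeta|^2}{|\rho-\zeta|^4}=1-t(z)\kappa_\zeta(z),
\]
where
\[
\kappa_\zeta(z)=\frac{4(1+\rho)^2\big[|\zeta|^2(\rho+\Re z)-(\rho^2+|\zeta|^2)\Re\zeta\big]}{|\rho-\zeta|^4}.
\]
For $\zeta$ near $z_0$ we have $|\rho-\zeta|\ge1+\rho$. Hence $\kappa_\zeta(z)$ is Lipschitz in $\zeta$ there, uniformly in $z$. Outside $\Omega$, the function $R_{z_0}=(|A(z)|/A(\rho))^4$ is bounded away from $0$. Thus $\ln(R_{z_0}/R_\zeta)=O(\tau_n)\,t(z)$ uniformly for $z\notin\Omega$ and for all zeros $\zeta$ of $W_n$.

Next, $|A(z)|^2=A(\rho)^2-2p(1-p)(\rho-\Re z)$, so $\ln(|A(z)|/A(\rho))\le-p(1-p)t(z)$. The zeros of $W_n$ are symmetric under conjugation. For $z\notin\Omega$ we conclude that
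\begin{align}
\ln\frac{|\tilde F_n(z)|}{\tilde F_n(\rho)}
&=\ln\frac{|F_n(z)|}{F_n(\rho)}+\frac14\sum_{\zeta}\ln\frac{R_{z_0}(z)}{R_\zeta(z)}+l_n\ln\frac{|A(z)|}{A(\rho)}\nonumber\\
&\le d_n\,t(z)\big(O(\tau_n)-\lambda p(1-p)\big).\label{eq:strict}
\end{align}
For large $n$ this is at most a negative constant times $t(z)$, which gives the strict inequality.

The constant and leading coefficients $a_0,a_d$ of $\tilde F_n$ are positive. At $z=-\rho$, as $\rho\to0$, the left side of (\ref{eq:strict}) is $-2(a_1/a_0)\rho+O(\rho^2)$, while $t\sim2\rho$. Hence $a_1>0$. Letting $\rho\to\infty$ gives $a_{d-1}>0$ in the same way. By \cite{DeAngelis}, a power of $\tilde F_n$ has positive coefficients.

\emph{Step 3: Taking powers.} The functions $\psi_n(\rho)=\ln\tilde F_n(\rho)/(d_n+l_n)$ are convex in $\ln\rho$ by Step~2. They converge pointwise to $\Lambda_\lambda$ by (\ref{eq:axis}). Hence the minimum of $\psi_n(\rho)-x\ln\rho$ converges to the minimum in (\ref{eq:lambda}). Fix $n$ so large that this minimum exceeds $\beta/2$ and
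\[
\frac{h_n+l_n}{d_n+l_n}>\eta,\qquad v_n(1)<E+\frac\beta4,\qquad\max_\T v_n<G+\frac\beta4 .
\]
Let $F$ be a power of $\tilde F_n$ with positive coefficients, and put $Q=F^{\lfloor N/\deg F\rfloor}$. Then $Q=B_n^jA^{j'}$ with $jd_n\le N$, and $j'\ge h$ for large $N$. So $B=Q/A^h$ is a polynomial of degree at most $M$. We have $\|Q\|_1=B_n(1)^j$ and $\|B\|_1\le(N+1)\max_\T|B_n|^j$. Therefore $\|B\|_*\le(N+2)e^{N\beta/4}$.

Finally, let $\rho$ minimize $\psi_n(\rho)-x\ln\rho$. Then $F(\rho z)/F(\rho)$ generates an aperiodic distribution with mean $x\deg F$. For $|k-xN|\le1$, the local central limit theorem gives
\[
Q_k=Q(\rho)\rho^{-k}\,\Theta(N^{-1/2})\ge e^{N\beta/2}
\]
when $N$ is large. This proves the lemma. \done

We now prove (b). Suppose that $r_0+r_1>1$ and that a counting rule satisfies (\ref{eq:target}). Since $r_\theta>p_\theta$ and $p_0+p_1<1$, we can choose $x_\theta\in(p_\theta,r_\theta)$ with $x_0+x_1=1$. Put $k_0=\lfloor x_0N\rfloor$ and $k_1=N-k_0$. Take $B$ and $Q$ from Lemma~\ref{lem:test} for state $\theta$. Since $Q$ has nonnegative coefficients, (\ref{eq:f}) gives
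\[
e^\theta_{k_\theta}Q_{k_\theta}\le\langle e^\theta,Q\rangle=\sum_jB_jf_\theta(j)\le f_\theta(0)\,Q(1)+\gamma_\theta\|B\|_1\le\|B\|_* .
\]
Thus $e^\theta_{k_\theta}<1/2$ in both states, which contradicts (\ref{eq:link}).

For (c), if $r_0+r_1\le1$, then both reaches are below $1$. By Lemma~\ref{lem:basic}, lowering the exponents by $s$ makes their sum less than $1$, and (a) applies. If $r_0+r_1>1$, the same lemma keeps the sum above $1$ for small $s$, and (b) applies. \done

\subsection{Proof of Theorem~\ref{thm:formula}}\label{app:formula}

Write $V_G$ and $q_G$ to show the dependence on $G$.

(a) Here $q\equiv E$, so $V=E+\alpha\ln^+|z|$. For $x\ge p$, we have $\alpha+\eta x\le r$ if and only if $\eta\sup_{\rho>1}\{x\ln\rho-\ln A(\rho)\}\le E$. The supremum equals $\KL(x\|p)$ for $x\le1$, and it is infinite for $x>1$.

(b) Let $G_c=\max_\T V_\infty$. By (\ref{eq:frostman}), $G_c\le E-\eta\ln b$. Also $G_c>E$, since $q_\infty>E$ on $\T\setminus\{1\}$ and $\mu$ is not a point mass. The function $q_G$ is concave and nondecreasing in $G$. By (C), so is $V_G(z)$, and $V_G=V_\infty$ for $G\ge G_c$.

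For $G<G_c$, the continuous function $V_\infty-V_G$ is nonnegative, is harmonic on $|z|>1$, and is positive somewhere on $\T$. It is therefore positive on $|z|>1$. By concavity, $V_G(\rho)$ is strictly increasing on $[E,G_c]$ for every $\rho>1$. The claim follows, because the infimum in (\ref{eq:reach}) is attained whenever it is below $1$.

(c) We exhibit the solution of (\ref{eq:frostman}) for $G=\infty$. In terms of $\Lambda$, the conditions are $\Lambda\le E$ on $\T$, with equality on the support of $\mu$.

\subsubsection{The case $\alpha\ge2p$}
Take $\Lambda=E$ on the closed unit disc, and $\Lambda=E+\ln|z|+\eta\ln|A/A^*|$ outside it. Since $|A|=|A^*|$ on $\T$, the function $V=\Lambda-\eta\ln|A|$ is continuous. It is harmonic off $\T$ and equals $\alpha\ln|z|+O(1)$ at infinity. Across $\T$ its radial derivative jumps by
\[
1-\eta b/|A|^2\ge1-\eta/b\ge0 .
\]
So $V$ is, up to a constant, the potential of a positive measure of mass $\alpha$ on $\T$, and (\ref{eq:frostman}) holds.

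\subsubsection{The case $\alpha<2p$}
Now $b<\eta$. Let $y(z)=A(z)A(1/z)$. On $\T$ this equals $|A|^2$ and has range $[b^2,1]$. Let $\mu$ be the symmetric measure on $\T$ whose image under $y$ has density
\[
\frac1{\pi y}\sqrt{\frac{y-\eta^2}{1-y}}\quad\text{on }[\eta^2,1].
\]
This density is known from the theory of incomplete polynomials \cite{SaffTotik}. The function
\[
\Psi(y)=\frac1y\sqrt{\frac{y-\eta^2}{y-1}}
\]
is analytic off $[\eta^2,1]$, apart from a simple pole at $0$ with residue $\eta$. It behaves like $1/y$ at infinity. By Stieltjes inversion, $\Psi(y)-\eta/y$ is the Cauchy transform of the density, whose mass is thus $\alpha$.

Put $\Phi(y)=\eta\ln y+\int\ln|y-y(\zeta)|\,d\mu(\zeta)$ for $y>0$. Then $\Phi'=\Re\Psi$. So $\Phi$ increases on $(0,\eta^2)$ and is constant on $[\eta^2,1]$. For $\zeta\in\T$ we have $p(1-p)(z-\zeta)(z-\bar\zeta)=z\,(y(z)-y(\zeta))$. Hence, for $z\in\T\cup[1,\infty)$,
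\[
\int\ln|z-\zeta|\,d\mu(\zeta)+\eta\ln|A(z)|=\text{const}+\tfrac12\ln|z|+\tfrac\eta2\ln\Big|\frac{A(z)}{A^*(z)}\Big|+\tfrac12\Phi(y(z)).
\]
On $\T$ only the last term varies, so (\ref{eq:frostman}) holds for a suitable $c_0$. Setting $z=\rho$ and using $\Lambda(1)=E$ gives (\ref{eq:explicit}). \done

\subsection{Proof of Theorem~\ref{thm:punish}}\label{app:punish}

Under zero influence, $f_\theta(S,\mathbf y)$ equals its average over honest reports. So it equals $\epsilon_\theta$ for all $S$ and $\mathbf y$. Given what the attackers know, the joint law of the state and the announcement is then the same for all their reports. Only their Phase~II action matters.

After ``idle,'' the honest SUs transmit in any case, so transmitting is optimal for the attackers too. After ``busy,'' a group of $m$ attackers that transmits gains $1$ on an idle channel and loses $m(C_p+C_b)$ on a busy one. The temptation is greatest when $m=1$ and all $M$ exposed decisions are $0$. Selfish attacks are therefore prevented if and only if
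\begin{equation}\label{eq:obey}
C_p+C_b\ge\frac{P_I}{1-P_I}\,\ell^M\,\frac{\epsilon_0}{1-\epsilon_1}.
\end{equation}

For $0<E<E^*$ and large $N$, Theorem~\ref{thm:main}(a) gives an admissible rule with $\epsilon_0\le e^{-NE}$. For $E>E^*$, the strict monotonicity in Lemma~\ref{lem:basic} shows that the two reaches sum to more than $1$. By Theorem~\ref{thm:main}(b), every admissible rule then has $\epsilon_0>e^{-NE}$ for large $N$. Since $\epsilon_1\to0$ and $C_p$ is fixed, (\ref{eq:obey}) gives both claims. \done

\end{document}
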